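# A SHORT PROOF OF THE STABILITY CONDITIONS FOR A TANDEM FLUID QUEUE WITH RANDOM CAPACITY AND SPILLBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fluid queues in series describe how a capacity drop sends congestion upstream. Jin and Amin gave a necessary condition and a sufficient condition for the stability of two such links. In their model, the downstream link has a finite buffer and a two-state Markov capacity, and the constant upstream capacity lies between the two downstream values. In this article, we derive both conditions from one drift identity, with Dynkin's formula as the only probabilistic tool. The argument needs no steady-state distribution, coupling, or ergodic theorem, and it also yields the exact maximum throughput. Two corrections to the original statements are needed. The formula in the necessary condition applies only to inflows above the lower downstream capacity, which is the only nontrivial range. The sufficient condition does imply stability, but the queue-length bound printed with it is false; we give a counterexample and prove a corrected bound.

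*Keywords*: Tandem fluid queue, spillback, stability, drift identity, maximum throughput.

## 1 INTRODUCTION

When a road segment loses capacity for long enough, it fills up and blocks the segment behind it. Jin and Amin [1] studied this effect in a model of two fluid links. Link 1 has capacity $v$ and unlimited storage. Link 2 has finite storage, and its capacity switches at random between $u_1$ and $u_2$, where $u_2\le v\le u_1$. Their main result is a pair of stability conditions for a constant inflow $r$ (Propositions 1 and 2 of [1]).

The two conditions are obtained in [1] by unrelated methods. The necessary condition uses the steady-state theory of a finite fluid buffer [2], a sample-path comparison with an isolated link, and almost-sure limits of time averages. The sufficient condition uses a Foster–Lyapunov theorem [3] and a five-case calculation. Zhou, Jin, and Sun [4] treat a related tandem model, also by separate necessary and sufficient conditions.

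In this article, we obtain both conditions from the drift of the upstream queue length plus a bounded correction. This drift equals the inflow minus a weighted average of the two discharge rates, plus a switching term.

First, we choose the correction so that replacing the discharge rates by the capacities turns the drift into a constant $r-J$. Since no link can exceed its capacity, the mean queue grows linearly when $r>J$. This single observation replaces the steady-state theory, the comparison, and the almost-sure limits. The necessary condition follows for $r>u_2$; for $r\le u_2$ there is nothing to prove.

Second, we show by the product rule that a negative drift bounds the average queue. An affine correction then gives the sufficient condition of [1], with a corrected constant in the queue-length bound. The correction from the first step gives stability for every $r<J$. Hence $J$ is the maximum throughput, which [1] only brackets.

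Two lines of earlier work lie behind the argument. The first computes the output of two-stage production lines whose first stage is never short of material [5, 6]. Our $J$ is such an output rate, and we claim no novelty for its formula. That this rate should decide stability is the saturation rule of Baccelli and Foss [7]. The second line corrects a queue length by a solution of Poisson's equation before computing its drift. The closest instances known to us are the "relative completions" of Grosof and coauthors [8, 9]. In addition, the quadratic function in Lemma 2 is that of [1], with a general correction in place of an affine one. Our contribution is to write the correction explicitly and to read its slope as a weight in $[0,1]$, which makes the verification elementary. We use no result of [1]–[9].

Section 2 sets up the model, and Section 3 proves the two conditions. Section 4 deduces the throughput. Section 5 shows that both corrections to [1] are unavoidable, and Section 6 concludes.

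## 2 SYSTEM MODEL

In this section, we describe the dynamics and record the properties that the proofs use.

Traffic enters link 1 at a constant rate $r\ge0$ and then passes through link 2. The queue lengths are $q_1\in[0,\infty)$ and $q_2\in[0,\theta]$, and $|q|=q_1+q_2$. Link 1 has capacity $v$. Link 2 has capacity $u_{i(t)}$, where the *mode* $i(t)\in\{1,2\}$ is a Markov chain with generator and stationary probabilities

$$
\Lambda=\begin{bmatrix}-\lambda&\lambda\\ \mu&-\mu\end{bmatrix},\qquad 
\mathsf p_1=\frac{\mu}{\lambda+\mu},\qquad \mathsf p_2=\frac{\lambda}{\lambda+\mu},\qquad \lambda,\mu>0 .
$$

As in [1], the following holds throughout.

**Assumption 1.** $0\le u_2\le v\le u_1$.

Link 1 offers the flow $\sigma=v$ if $q_1>0$, and $\sigma=\min\{r,v\}$ if $q_1=0$. The discharge rates are

$$
s_1=\begin{cases}\sigma,&q_2<\theta,\\ \min\{\sigma,u_i\},&q_2=\theta,\end{cases}
\qquad
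s_2=\begin{cases}u_i,&q_2>0,\\ \min\{\sigma,u_i\},&q_2=0,\end{cases}
\tag{1}
$$

and the queues follow $\dot q_1=r-s_1$ and $\dot q_2=s_1-s_2$. These are the rates of [1], except that at $q_1=0$ we do not let link 1 discharge more than $\min\{r,v\}$. (Read literally, the "otherwise" clause of Eq. (4a) in [1] could make $q_1$ negative.)

We call $(i,q_2)=(1,0)$ the *starved* state and $(i,q_2)=(2,\theta)$ the *blocked* state. Three facts can be read from (1) and Assumption 1:

- **(F1)** $s_1\le v$ and $s_2\le u_i$ in every state.
- **(F2)** If $q_1>0$, then $(s_1,s_2)=(v,u_i)$, except that $(s_1,s_2)=(v,v)$ in the starved state and $(s_1,s_2)=(u_2,u_2)$ in the blocked state.
- **(F3)** If $r\le v$, then $r-s_1\le0$ outside the blocked state, and $r-s_1\le(r-u_2)^+$ in it.

For a function $g(i,q)$ that is continuously differentiable in $q$, let

$$
\mathcal Lg(i,q)=(r-s_1)\frac{\partial g}{\partial q_1}+(s_1-s_2)\frac{\partial g}{\partial q_2}+\sum_{j}\Lambda_{ij}\,g(j,q).
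$$

Dynkin's formula [10] states that

$$
\mathsf E\,g(i(t),q(t))=g(i(0),q(0))+\int_0^t\mathsf E\,\mathcal Lg(i(\tau),q(\tau))\,d\tau .
\tag{2}
$$

Here it amounts to applying the chain rule between mode switches and replacing the jumps by their compensator. All integrands are bounded on $[0,t]$, because $q$ moves at bounded speed.

The system is *stable* if there is a $K<\infty$ such that, from every initial state,

$$
\bar Q:=\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E|q(\tau)|\,d\tau\le K .
$$

The *maximum throughput* $J_{\max}$ is the supremum of the inflows at which the system is stable.

## 3 STABILITY CONDITIONS FOR THE TWO-LINK SYSTEM

In this section, we prove the necessary condition (Section 3.1) and the sufficient condition (Section 3.2). A *correction* is a column vector $h=[h_1,h_2]^T$ of smooth functions that are nonnegative on $[0,\theta]$. Given a correction, put

$$
W(i,q)=q_1+h_i(q_2).
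$$

Both proofs start from the identity

$$
\mathcal LW=r-(1-h_i')\,s_1-h_i'\,s_2+(\Lambda h)_i ,
\tag{3}
$$

which is immediate from the definition of $\mathcal L$. Here $h$ and $h'$ are evaluated at $q_2$.

### 3.1 Necessary condition: Weighted capacities

We first recall the constant $\hat{\mathsf p}$ of [1], which is defined there for $r<\min\{v,\mathsf p_1u_1+\mathsf p_2u_2\}$. Let $D=\mathrm{diag}(r-u_1,r-u_2)$, and let the row vector $G(y)=[G_1(y),G_2(y)]$ solve

$$
G'D=G\Lambda,\qquad G_2(0)=0,\qquad G_1(\theta)=\mathsf p_1 .
\tag{4}
$$

In [1], this solution is written as $k_1\phi_1e^{w_1y}+k_2\phi_2e^{w_2y}$, where $\phi_j[w_jD-\Lambda]=0$. Then $\hat{\mathsf p}:=\mathsf p_2-G_2(\theta)$.

**Proposition 1.** *Suppose that Assumption 1 holds and that $u_2<r<\min\{v,\mathsf p_1u_1+\mathsf p_2u_2\}$. If the system is stable, then*

$$
r\le(1-\hat{\mathsf p})v+\hat{\mathsf p}u_2 .
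\tag{5}
$$

For $r\le u_2$, inequality (5) is trivially true with any probability in place of $\hat{\mathsf p}$; see also Section 5.1.

The idea is that of a cut in a flow network. If $0\le h_i'\le1$, then (3) contains a weighted average of $s_1$ and $s_2$, which cannot exceed the same average of the capacities. We choose $h$ so that the resulting bound is the same in every state.

For $u_2<x<u_1$, define

$$
\kappa(x)=\frac{\mu}{x-u_2}-\frac{\lambda}{u_1-x},\qquad
Z(x)=1+\frac{\mu}{x-u_2}\int_0^\theta e^{\kappa(x)z}\,dz ,
$$

and set $Z(u_1)=1$. Both $\mu/(x-u_2)$ and $\kappa(x)$ decrease in $x$, so $Z$ is nonincreasing on $(u_2,u_1]$. Let

$$
J=v-\frac{\mathsf p_2\,(v-u_2)}{Z(v)}\quad\text{if }v>u_2,\qquad J=v\quad\text{if }v=u_2 .
\tag{6}
$$

**Lemma 1.** *There is a correction for which $\mathcal LW\ge r-J$ in every state, with equality whenever $q_1>0$.*

*Proof.* If $v=u_2$, take $h=0$ and use (F1) and (F2). Otherwise, write $\alpha=u_1-v\ge0$, $\beta=v-u_2>0$, and $Z=Z(v)$. Let $\eta(y)=\int_0^ye^{\kappa(v)z}dz$ if $\alpha>0$, and $\eta\equiv0$ if $\alpha=0$. Define $h$ by

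$$
h_1(0)=0,\qquad h_2'=\frac1Z\Big(1+\frac{\mu}{\beta}\eta\Big),\qquad h_2-h_1=\frac1Z\Big(\eta+\frac{\beta}{\lambda+\mu}\Big).
\tag{7}
$$

If $\alpha>0$, then $\eta'=1+\kappa(v)\eta$ gives $h_1'=\lambda\eta/(\alpha Z)$. If $\alpha=0$, then $h_1'=1$. In both cases, since $\eta,\eta'\ge0$, we have on $[0,\theta]$

$$
\alpha h_1'=\lambda\eta/Z,\qquad 0\le h_1'\le h_2'\le h_2'(\theta)=1 .
$$

In particular, $h$ is nonnegative. The quantity $(1-h_i')v+h_i'u_i-(\Lambda h)_i$ equals $J$ in both modes, because the terms in $\eta$ cancel:

$$
\begin{aligned}
i=1:&\quad v+\alpha h_1'-\lambda(h_2-h_1)=v-\mathsf p_2\beta/Z=J,\\
i=2:&\quad v-\beta h_2'+\mu(h_2-h_1)=v-(1-\mathsf p_1)\beta/Z=J .
\end{aligned}
$$

Hence (3) becomes

$$
\mathcal LW=r-J+(1-h_i')(v-s_1)+h_i'(u_i-s_2).
\tag{8}
$$

The last two terms are nonnegative by (F1). Now let $q_1>0$. By (F2), the first of them vanishes outside the blocked state, and in that state $1-h_2'(\theta)=0$. The second vanishes outside the starved state, and in that state it equals $\alpha h_1'(0)=0$. ∎

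*Proof of Proposition 1.* By Lemma 1 and (2), for every inflow $r$,

$$
\mathsf E\,q_1(t)\ge(r-J)\,t-\max_{i,\;0\le y\le\theta}h_i(y).
\tag{9}
$$

Thus stability implies $r\le J$.

It remains to compare $J$ with the right side of (5). Put $\psi=\lambda G_1-\mu G_2$. The differential equation in (4) says that

$$
(u_1-r)G_1'=\psi=(r-u_2)G_2',
$$

so $\psi'=-\kappa(r)\psi$. Moreover, $\psi(\theta)=\lambda\mathsf p_1-\mu(\mathsf p_2-\hat{\mathsf p})=\mu\hat{\mathsf p}$. Therefore

$$
\mathsf p_2-\hat{\mathsf p}=\int_0^\theta G_2'(y)\,dy=\frac{\mu\hat{\mathsf p}}{r-u_2}\int_0^\theta e^{\kappa(r)(\theta-y)}\,dy=\hat{\mathsf p}\,\big(Z(r)-1\big).
$$

This gives $\hat{\mathsf p}=\mathsf p_2/Z(r)\le\mathsf p_2/Z(v)$, and so $r\le J\le v-(v-u_2)\hat{\mathsf p}$, which is (5). ∎

### 3.2 Sufficient condition: Negative drift

**Proposition 2.** *Suppose that Assumption 1 holds and that positive constants $a_1,a_2,b_1,b_2,c$ satisfy*

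$$
\begin{align}
2(r-v)+\lambda(b_2-b_1)&\le-c,\tag{10a}\\
2(r-v)+a_1(v-u_1)+\lambda(a_2-a_1)\theta+\lambda(b_2-b_1)&\le-c,\tag{10b}\\
2(r-v)+a_2(v-u_2)+\mu(b_1-b_2)&\le-c,\tag{10c}\\
2(r-v)+a_2(v-u_2)+\mu(a_1-a_2)\theta+\mu(b_1-b_2)&\le-c,\tag{10d}\\
2(r-u_2)+\mu(a_1-a_2)\theta+\mu(b_1-b_2)&\le-c.\tag{10e}
\end{align}
$$

*Then the system is stable. More precisely, $\bar Q\le d/c$ from every initial state, for any $d$ such that*

$$
d\ge c\theta,\qquad d\ge(a_2\theta+b_2)(r-u_2)+c\theta .
\tag{11}
$$

Inequalities (10) are those of [1]. In place of (11), that paper requires

$$
d\ge c\theta,\qquad d\ge a_1(r-v)+c\theta,\qquad d\ge a_2(r-u_2)+c\theta .
\tag{12}
$$

Any large $d$ satisfies both (11) and (12), so the two versions certify stability for exactly the same inflows. The bound $\bar Q\le d/c$, however, is false under (12); see Section 5.2.

The proof rests on the following lemma.

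**Lemma 2.** *Let $r\le v$ and $\varepsilon>0$. If some correction satisfies $\mathcal LW\le-\varepsilon$ whenever $q_1>0$, then from every initial state*

$$
\bar Q\le\theta+h_2(\theta)(r-u_2)^+/\varepsilon .
$$

*Proof.* Let $V=\tfrac12q_1^2+q_1h_i(q_2)$. By the product rule and (F3), in every state,

$$
\mathcal LV=q_1\,\mathcal LW+h_i(q_2)(r-s_1)\le-\varepsilon q_1+h_2(\theta)(r-u_2)^+ .
$$

Since $V\ge0$, formula (2) gives

$$
\varepsilon\int_0^t\mathsf E\,q_1(\tau)\,d\tau\le V(i(0),q(0))+t\,h_2(\theta)(r-u_2)^+ .
$$

Divide by $\varepsilon t$, let $t\to\infty$, and use $q_2\le\theta$. ∎

*Proof of Proposition 2.* We have $r<v$, by (10a) if $b_2\ge b_1$ and by (10c) otherwise. Take $h_i(y)=(a_iy+b_i)/2$, and let $q_1>0$.

By (3) and (F2), $2\mathcal LW$ is the left side of (10a) in the starved state and of (10e) in the blocked state. Elsewhere, it is an affine function of $q_2$ in each mode, so it suffices to check the endpoints. In mode 2, the endpoint values are the left sides of (10c) and (10d). In mode 1, they are the left side of (10b), and the left side of (10a) plus $a_1(v-u_1)\le0$.

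Hence $\mathcal LW\le-c/2$ whenever $q_1>0$. Lemma 2 now gives $\bar Q\le\theta+(a_2\theta+b_2)(r-u_2)^+/c\le d/c$. ∎

## 4 THROUGHPUT ANALYSIS OF THE TWO-LINK SYSTEM

In this section, we combine the two lemmas to close the gap between Propositions 1 and 2.

**Proposition 3.** *Under Assumption 1, the system is stable if $r<J$ and unstable if $r>J$, where $J$ is given by (6). Hence $J_{\max}=J$ (with $\sup\emptyset=0$).*

*Proof.* Instability for $r>J$ follows from (9). If $r<J$, then $r<v$, and the correction of Lemma 1 satisfies the hypothesis of Lemma 2 with $\varepsilon=J-r$. ∎

We make no claim about the inflow $r=J$, which does not affect the supremum.

As an example, the baseline model of [1] has

$$
v=0.75,\qquad u_1=1,\qquad u_2=0.5,\qquad \lambda=\mu=1,\qquad \theta=1 .
\tag{13}
$$

Here $\kappa(v)=0$ and $Z(v)=5$, so $J_{\max}=0.725$. Each link has average capacity $0.75$, so spillback costs one thirtieth of that capacity.

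## 5 FURTHER DISCUSSION

In this section, we justify the two places where our statements depart from those of [1]. The proofs above do not depend on these examples.

### 5.1 Inflows below the reduced capacity

The restriction $r>u_2$ is not stated in [1]. There, $\hat{\mathsf p}$ is meant to be the probability that link 2 is full when it is fed at rate $r$ in isolation. For $r<u_2$ that probability is zero, and (4) no longer describes it. For $r=u_2$, the two roots $w_1,w_2$ required in [1] do not both exist.

Using (4) for $r<u_2$ can make (5) false. Take the parameters (13) and $r=0.4$. The calculation in Section 3.1 still gives $\hat{\mathsf p}=\mathsf p_2/Z(r)$, with $Z$ defined by the same expression, so

$$
\hat{\mathsf p}=\frac{3.5}{1+6e^{-35/3}}>3 .
$$

The right side of (5) is then negative, although the system is stable by Proposition 3.

### 5.2 The constant in the queue-length bound

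Take the capacities and transition rates in (13), but let $\theta=0.01$ and $r=0.6$. The constants

$$
a_1=a_2=0.01,\qquad b_1=1,\qquad b_2=1.25,\qquad c=0.05,\qquad d=0.0015
$$

satisfy (10) and (12). The statement printed in [1] would therefore give $\bar Q\le0.03$.

In mode 2, however, $|q|$ grows at rate $r-s_2\ge0.1$. So $|q(t)|$ is at least $0.1$ times the time already spent in the current visit to mode 2. Start in mode 2. For $0\le x\le t$, the mode equals 2 throughout $[t-x,t]$ with probability at least $\tfrac12e^{-x}$. Hence

$$
\mathsf E|q(t)|\ge0.1\int_0^t\tfrac12e^{-x}\,dx=0.05\,(1-e^{-t}),
$$

and $\bar Q\ge0.05$.

The discrepancy arises because the term $b_i\dot q_1$ is dropped in Eq. (21) of [1], and $q_2$ is later bounded by $1$ rather than by $\theta$. Repairing these two steps leads to (11).

## 6 CONCLUDING REMARKS

In this article, we derived both stability conditions of Jin and Amin, under Assumption 1 and with the two corrections above, from the drift identity (3). With the correction (7), the drift is the constant $r-J$ plus two nonnegative terms that measure unused capacity. Their sign gives the necessary condition. They vanish when link 1 has a queue, which gives the exact throughput. The linear inequalities of the sufficient condition are the same drift, evaluated for an affine correction.
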